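\documentclass[12pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsfonts,amsmath}
\usepackage{tikz}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\var}{\mathbb{V}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Sharp constants for smoothing the maximal\\
Markov, Chebyshev, and Chernoff inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Markov, Chebyshev, and Chernoff inequalities hold with unchanged
constants for the whole path of a martingale. Huber showed that, at a
single time, adding independent noise halves all three bounds. We show
that the halving does not extend to the path, and find the best factors
that do. For Chebyshev's inequality, whose path version is Kolmogorov's
inequality, the best factor over all independent noise is
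$1/2+\pi/8=0.8926\ldots$, and exactly one noise distribution attains it.
For one-sided bounds with mean zero noise, the best factor for the path is
exactly twice the best factor for a single time. It is $1$ for Markov's
inequality and $2/e$ for Chernoff's.
\end{abstract}

\section{Introduction}

There are two simple ways to strengthen the classical tail inequalities.
The older one replaces a random variable by the running maximum of a
martingale that ends at it, and leaves the bound as it was. The newer one,
due to Huber~\cite{huber}, adds independent centered uniform noise to the
variable, and multiplies the bound by $1/2$. This paper determines how far
the two can be combined.

Throughout, $M_1,\ldots,M_n$ is a real martingale with mean $\mu$ and
maximum $S=\max_j M_j$. The first term may be random, so $n=1$ is the case
of a single random variable. A \emph{noise} $U$ is a real random variable
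independent of the martingale. Its law may depend on the threshold $a$ and,
in the Chernoff bound, on the exponent. For one-sided bounds we require
$\mean[U]=0$, since otherwise a large negative constant would do
arbitrarily well. For two-sided bounds every noise is allowed.

\paragraph{The maximal Markov inequality}
For a nonnegative martingale and $a>0$, Ville's inequality~\cite{ville}
says that $\prob(S\ge a)\le\mu/a$. When $n=1$, noise uniform on $[-a,a]$
halves this~\cite{huber}. Lemma~\ref{LEM:ville} shows that no mean zero
noise gives a factor below $1$ for all $n$.

\paragraph{The maximal Chebyshev inequality}
Kolmogorov's inequality, in Doob's martingale form~\cite{doob}, is the case
$U=0$, $C=1$ of
\begin{equation}
\label{EQN:main}
\prob\Bigl(\max_{j\le n}|M_j+U-\mu|\ge a\Bigr)\le C\,\frac{\var(M_n)}{a^2}.
\end{equation}
When $n=1$, noise uniform on $[-a/2,a/2]$ gives $C=1/2$~\cite{huber}.

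Two coin flips are enough to rule out $C=1/2$ in general. Let
$M_1=4\epsilon_1$ and $M_2=4\epsilon_1+2\epsilon_2$ with independent fair
signs, and take $a=5$. A shift by $u$ with $|u|\ge1$ pushes one of the two
values of $M_1$ out of $(-5,5)$. A smaller shift leaves both of the values
$M_2=\pm6$ outside. So the left side of~\eqref{EQN:main} is at least $1/2$
for every noise, while the halved bound is $2/5$.

Smoothing nevertheless helps here, and our main result says exactly how
much. Set
\[
K=\frac12+\frac\pi8,\qquad k=\frac1{2K}=\frac4{4+\pi},
\]
and let $\Theta$ have the density
\[
\rho(\theta)=2k\cos^2\theta\,\cos2\theta,\qquad |\theta|\le\pi/4 .
\]

\begin{theorem}
\label{THM:chebyshev}
Let $a>0$.
\begin{enumerate}
\item[(a)] With $U=ka\Theta$, inequality~\eqref{EQN:main} holds with $C=K$
for every $n$ and every square integrable martingale.
\item[(b)] For every $C<K$ and every $\sigma^2\in(0,ka^2]$ there is a
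martingale with $\var(M_n)=\sigma^2$ for which~\eqref{EQN:main} fails for
every noise $U$.
\item[(c)] The law of $ka\Theta$ is the only noise law with the property
in (a).
\item[(d)] Let $K_n$ be the infimum of the $C$ for which some noise
gives~\eqref{EQN:main} for all square integrable martingales of length
$n$. Then $K_1=1/2$, $K_2=5/8$, and
\[
K-\frac2n\le K_n\le K-\frac1{19n}\qquad(n\ge1).
\]
\end{enumerate}
\end{theorem}

The variances in (b) are exactly those for which the bound in (a) lies in
$(0,1/2]$. In that range $K$ cannot be lowered even by noise chosen with
full knowledge of the law of the martingale. Letting the noise change with
time does not lower the constant either (Lemma~\ref{LEM:moving}).

\paragraph{The maximal Chernoff inequality}
For $t>0$, Doob's inequality gives
$\prob(S\ge a)\le\mean[e^{t(M_n-a)}]$. This is one of a family of bounds
$\mean[\Phi(M_n)]/\Phi(a)$ with $\Phi$ convex, and the whole family can be
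treated at once.

\begin{theorem}
\label{THM:double}
Let $\Phi:\mathbb R\to[0,\infty)$ be convex and nondecreasing, with
$\Phi(a)>0$ and with $\Psi(x)=\int_{-\infty}^x\Phi$ finite. Put
$\gamma=\max_{L\ge a}(L-a)/\Psi(L)$. The least $C$ for which some mean
zero noise satisfies
\begin{equation}
\label{EQN:onesided}
\prob(S+U\ge a)\le C\,\mean[\Phi(M_n)]
\end{equation}
for all real martingales of length one is $\gamma$. For all real
martingales of all lengths it is $2\gamma$. In both cases the mean of the
martingale is unrestricted.
\end{theorem}

The best factors multiplying the three classical bounds are therefore as
follows.
\begin{center}
\begin{tabular}{lccc}
 & Markov & Chebyshev & Chernoff\\ \hline
one time & $1/2$ & $1/2$ & $1/e$\\
whole path & $1$ & $1/2+\pi/8$ & $2/e$
\end{tabular}
\end{center}

\paragraph{Sample averages}
Let $\bar X_j$ be the average of the first $j$ terms of an independent,
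identically distributed sequence with mean $\mu$ and variance $\sigma^2$.
Read backwards, $\bar X_N,\ldots,\bar X_m$ is a martingale. Applying
Theorem~\ref{THM:chebyshev}(a) and letting $N\to\infty$ gives
\[
\prob\bigl(|\bar X_j+ka\Theta-\mu|\ge a\text{ for some }j\ge m\bigr)
\le\Bigl(\frac12+\frac\pi8\Bigr)\frac{\sigma^2}{ma^2}.
\]
The version without noise has constant $1$~\cite[Theorem 2.2]{rm}. For
instance, take $a=\sigma/10$ and failure probability $0.05$. The guarantee
without noise starts at sample $2000$, and the smoothed one starts at
sample $1786$. Our sharpness statements concern general martingales. We do
not determine the best constant for sample averages or for sums of
independent variables.

\paragraph{Earlier work}
The upper bounds in the first row of the table are known. The two halves
are Huber's. The $1/e$ comes from centering the randomized Markov
inequality of Ramdas and Manole~\cite{rm}, applied to $e^{tX}$. Those
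authors also ask whether Ville's inequality can be improved by
randomization. They observe that the threshold cannot be randomly lowered
at all times, and they randomize it at one stopping time instead
\cite[Section 4]{rm}; see also~\cite[Section 7.2]{ramdas}.
Lemma~\ref{LEM:ville} is the mean zero counterpart of their observation.
The rest of the second row shows that the obstruction is only partial for
the other two inequalities.

Averaging over $U$ in Theorem~\ref{THM:chebyshev}(a) shows that some
nonrandom open interval of length $2a$ contains the entire path with
probability at least $1-K\var(M_n)/a^2$. By (b), this $K$ is also sharp.
For one random variable the corresponding statement, with constant $1/2$,
is the first case of L\'evy's concentration--variance inequality
(see~\cite{fhs}).

Our tools come from the study of martingale maxima. The basic upper bound
is that of Blackwell and Dubins~\cite{bd}. The examples are finite versions
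of the martingales of Dubins and Gilat~\cite{dg}. The relation we use
between the noise density and a stopping boundary is the differential
equation in Peskir's maximality principle~\cite{peskir}. Sharp variance
bounds for the expected maximum and the expected range are
in~\cite{ds,dgm}. In these works the terminal law or the reward is given.
Here the reward is the distribution function of the noise, and the problem
is to choose it.

\section{Smoothing the maximal Markov inequality}

We begin with one tool for upper bounds and one for examples. It is
convenient to move the noise to the threshold: with $Y=a-U$, the event
$S+U\ge a$ becomes $S\ge Y$. Write $x^+=\max(x,0)$. Let $O(y)$ be the
amount by which the martingale exceeds $y$ when it first reaches
$[y,\infty)$, with $O(y)=0$ if $S<y$.

\begin{lemma}
\label{LEM:mix}
Let the pair $(B,Y)$ be independent of the martingale, with $B<Y$ almost
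surely. Then
\[
\prob(S\ge Y)+\mean\Bigl[\frac{O(Y)}{Y-B}\Bigr]\le\mean[G(M_n)],
\qquad\text{where}\quad
G(x)=\mean\Bigl[\frac{(x-B)^+}{Y-B}\Bigr].
\]
\end{lemma}

\begin{proof}
Fix $b<y$, and let $\tau$ be the first time that $M_j\ge y$. By the
martingale property,
\begin{align*}
(y-b)\prob(S\ge y)+\mean[O(y)]
&=\mean[(M_\tau-b)\ind(\tau\le n)]\\
&=\mean[(M_n-b)\ind(\tau\le n)]\le\mean[(M_n-b)^+].
\end{align*}
Divide by $y-b$ and integrate against the law of $(B,Y)$.
\end{proof}

The overshoot term is nonnegative. We discard it everywhere except in
Lemma~\ref{LEM:rate}.

A single random variable has to aim at one position of the threshold. A
martingale can try many positions in turn. Given levels $y_1<\cdots<y_n$
with gaps $h_j=y_{j+1}-y_j$, define the \emph{ladder} $Z_1,\ldots,Z_n$ on
these levels as follows. It starts at $Z_1=y_1$. If it has climbed to $y_j$
at time $j<n$, then it climbs to $y_{j+1}$ with probability
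$(n-j)/(n-j+1)$. Otherwise it falls to $y_j-(n-j)h_j$ and stays there.

\begin{lemma}
\label{LEM:ladder}
The ladder is a martingale, its maximum is uniform on
$\{y_1,\ldots,y_n\}$, and
\[
\mean[Z_n^2]=y_1^2+\sum_{j=1}^{n-1}\frac{(n-j)(n-j+1)}{n}\,h_j^2 .
\]
\end{lemma}

\begin{proof}
The step taken from $y_j$ has mean zero and variance $(n-j)h_j^2$. The
probability of climbing as far as $y_j$ is a telescoping product equal to
$(n-j+1)/n$, which gives the law of the maximum. The formula follows
because martingale increments are orthogonal.
\end{proof}

For Markov's inequality the martingale has to stay nonnegative, so in this
one example every fall goes to zero.

\begin{lemma}
\label{LEM:ville}
Let $a>0$ and $\mean[U]=0$. If $\prob(S+U\ge a)\le C\mu/a$ for all
nonnegative martingales of all lengths, then $C\ge1$.
\end{lemma}

\begin{proof}
Fix $r>1$. Start at $M_1=\mu>0$, and at each step multiply by $r$ with
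probability $1/r$ and by $0$ otherwise. This process reaches $[y,\infty)$
with probability $1$ if $y\le\mu$, and with probability at least $\mu/(ry)$
if $y>\mu$. For $y>0$ we have $1/y\ge(2a-y)^+/a^2$. So with $Y=a-U$,
letting $n\to\infty$ in the hypothesis gives
\[
\mean\Bigl[\min\Bigl\{\frac1\mu,\frac{(2a-Y)^+}{ra^2}\Bigr\}\Bigr]
\le\frac Ca .
\]
Let $\mu\downarrow0$ and use $\mean[(2a-Y)^+]\ge2a-\mean[Y]=a$. This yields
$C\ge1/r$ for every $r>1$.
\end{proof}

\section{Smoothing the maximal Chebyshev inequality}

In this section we translate and rescale so that $\mu=0$ and $a=1$.

A shift $u$ moves one barrier to distance $1-u$ and the other to distance
$1+u$. Suppose a ladder has levels symmetric about $1$ and is pointed in a
random direction. Then whatever the shift gains on one side, it loses on
the other. It remains to choose the gaps so that the variance is small. Put
\[
q_j=\frac{j^2+(n-j)^2+n}{n},\qquad
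c_n=\frac12+\frac14\sum_{j=1}^{n-1}\frac1{q_j},\qquad
v_n=\frac1{2c_n}.
\]

\begin{lemma}
\label{LEM:lower}
For each $n\ge1$ and $\sigma^2\in(0,v_n]$ there is a mean zero martingale
of length $n$ with $\var(M_n)=\sigma^2$ such that
\[
\prob\Bigl(\max_{j\le n}|M_j+u|\ge1\Bigr)\ge c_n\sigma^2
\qquad\text{for every }u\in\mathbb R .
\]
Moreover $c_1=1/2$, $c_2=5/8$, and $c_n\ge K-2/n$.
\end{lemma}

\begin{proof}
Take the ladder with $y_1=v_n$ and $h_j=v_n/q_j$. Then $h_j=h_{n-j}$ and
\[
y_1+y_n=v_n\Bigl(2+\sum_j1/q_j\Bigr)=4c_nv_n=2,
\]
so $Z^*=\max_jZ_j$ is symmetric about $1$. In Lemma~\ref{LEM:ladder}, the
coefficients with indices $j$ and $n-j$ add up to $q_j$. Hence
\[
\mean[Z_n^2]=v_n^2+\frac12\sum_jq_jh_j^2=2c_nv_n^2=v_n .
\]

Let $p=\sigma^2/v_n$. Let $R$ be independent of the ladder, equal to each
of $\pm1$ with probability $p/2$ and to $0$ otherwise. Then $M_j=RZ_j$ is a
mean zero martingale with $\var(M_n)=\sigma^2$. For every $u$,
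\begin{align*}
\prob\Bigl(\max_j|M_j+u|\ge1\Bigr)
&\ge\frac p2\bigl[\prob(Z^*\ge1-u)+\prob(Z^*\ge1+u)\bigr]\\
&=\frac p2\bigl[\prob(Z^*\ge1-u)+\prob(Z^*\le1-u)\bigr]
\ge\frac p2=c_n\sigma^2 .
\end{align*}

The values of $c_1$ and $c_2$ are immediate. For the last claim let
\[
\varphi(s)=\frac1{s^2+(1-s)^2},\qquad 0\le s\le1 .
\]
This function has integral $\pi/2$, maximum $2$, total variation $2$, and
$\varphi(1)=1$. Thus $n^{-1}\sum_{j=1}^{n-1}\varphi(j/n)\ge\pi/2-3/n$. Also
\[
\frac1{q_j}=\frac1n\cdot\frac{\varphi(j/n)}{1+\varphi(j/n)/n}
\ge\frac1n\Bigl(\varphi(j/n)-\frac4n\Bigr).
\]
So $\sum_j1/q_j\ge\pi/2-7/n$, and $c_n\ge K-7/(4n)$.
\end{proof}

The case $n=2$ is the two coin example, rescaled. The large ladders suggest
how to prove a matching upper bound. When $j/n\to s$, the level $y_j$
tends to
\begin{equation}
\label{EQN:profile}
z_0(s)=1+k\arctan(2s-1),
\end{equation}
and the fall from that level ends at $z_0(s)-(1-s)z_0'(s)$. We use these
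two points as $Y$ and $B$ in Lemma~\ref{LEM:mix}, writing
$2s-1=\tan\theta$. The density $\rho$ (see Figure~\ref{FIG:noise}) is the
weight that makes the bounding function $G$ a parabola over the range of
$B$. Because $\rho$ is even, the same noise serves both barriers.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[xscale=8,yscale=1.4]
\draw[->] (-0.62,0) -- (0.64,0) node[right] {$u$};
\draw (-0.5,0.06) -- (-0.5,-0.06) node[below] {$-1/2$};
\draw (0,0.06) -- (0,-0.06) node[below] {$0$};
\draw (0.5,0.06) -- (0.5,-0.06) node[below] {$1/2$};
\draw[thick,blue,dashed] (-0.5,0) -- (-0.5,1) -- (0.5,1) -- (0.5,0);
\draw[thick,red] plot[domain=-45:45,samples=80]
  ({0.4399*\x/45},{2*cos(\x)*cos(\x)*cos(2*\x)});
\end{tikzpicture}
\caption{Noise densities for $a=1$. The uniform density (dashed) is optimal
for lengths one and two. The density of $k\Theta$ (solid) is the unique
optimum when the length is unrestricted.}
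\label{FIG:noise}
\end{figure}

\begin{lemma}
\label{LEM:upper}
Let $Y=1+k\Theta$ be independent of a square integrable martingale. Then
$\prob(S\ge Y)\le K\,\mean[(M_n^+)^2]$. Consequently~\eqref{EQN:main} holds
with $U=k\Theta$ and $C=K$.
\end{lemma}

\begin{proof}
First, $\rho$ is a probability density, since it is nonnegative and
\[
\int_{-\pi/4}^{\pi/4}2\cos^2\theta\cos2\theta\,d\theta
=\int_{-\pi/4}^{\pi/4}(\cos2\theta+\cos^22\theta)\,d\theta
=1+\frac\pi4=\frac1k .
\]
Define
\[
d(\theta)=k\cos\theta\,(\cos\theta-\sin\theta),\qquad
b(\theta)=1+k\theta-d(\theta).
\]
Then $b(-\pi/4)=1-k\pi/4-k=0$ and
\[
b'(\theta)=k(1+\sin2\theta+\cos2\theta)
=2k\cos\theta\,(\cos\theta+\sin\theta).
\]
On $(-\pi/4,\pi/4)$ both $d$ and $b'$ are positive, and
$d(\theta)b'(\theta)=k\rho(\theta)$. Apply Lemma~\ref{LEM:mix} with
$B=b(\Theta)$, so that $Y-B=d(\Theta)$. The bounding function satisfies
\[
G(x)=\frac1k\int_{-\pi/4}^{\pi/4}(x-b(\theta))^+\,b'(\theta)\,d\theta
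\le\frac1k\int_0^\infty(x-w)^+\,dw=K(x^+)^2 .
\]
This proves the first claim.

The event in~\eqref{EQN:main} is the union of $\{\max_jM_j\ge1-U\}$ and
$\{\max_j(-M_j)\ge1+U\}$. Both $1-U$ and $1+U$ have the law of $Y$. Apply
the first claim to $M$ and to $-M$, and add.
\end{proof}

This is part (a) of Theorem~\ref{THM:chebyshev}. Comparing
Lemmas~\ref{LEM:lower} and~\ref{LEM:upper} gives $c_n\le K$, so $v_n\ge k$
for every $n$. Part (b) now follows from Lemma~\ref{LEM:lower} by choosing
$n$ with $c_n>C$ and conditioning on $U$.

For part (c), note that against an optimal noise no small change in the
levels~\eqref{EQN:profile} can be profitable. This condition determines the
noise.

\begin{lemma}
\label{LEM:unique}
If $U$ satisfies~\eqref{EQN:main} with $C=K$ for all square integrable
martingales of all lengths, then $U$ has the law of $k\Theta$.
\end{lemma}

\begin{proof}
Let $F_+$ and $F_-$ be the distribution functions of $1-U$ and $1+U$. Given
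a ladder $Z$, let $M$ follow $Z$ with probability $p$, and otherwise be
constant at $-py_1/(1-p)$. This is a mean zero martingale with final
variance $p\,\mean[Z_n^2]+p^2y_1^2/(1-p)$. Apply~\eqref{EQN:main} to $M$
and to $-M$, divide by $p$, and let $p\downarrow0$. The result is
\[
\mean\bigl[F_\pm(\max\nolimits_jZ_j)\bigr]\le K\,\mean[Z_n^2].
\]
Now let $z$ be continuously differentiable on $[0,1]$ with $z'>0$. Use the
levels $y_j=z(j/n)$ and let $n\to\infty$. Monotone functions are Riemann
integrable, so Lemma~\ref{LEM:ladder} gives
\begin{equation}
\label{EQN:variational}
\int_0^1F_\pm(z(s))\,ds\le KJ(z),\qquad
J(z)=z(0)^2+\int_0^1(1-s)^2z'(s)^2\,ds .
\end{equation}

The function $z_0$ has $z_0(0)=k$ and $z_0'=k\varphi$. Symmetrizing the
integral under $s\mapsto1-s$ gives
$J(z_0)=k^2(1+\frac12\int_0^1\varphi)=k$, so $KJ(z_0)=1/2$. On the other
hand $z_0(1-s)=2-z_0(s)$, and therefore
\[
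F_+(z_0(s))+F_-(z_0(1-s))
=\prob(U\ge1-z_0(s))+\prob(U\le1-z_0(s))\ge1 .
\]
Hence both inequalities in~\eqref{EQN:variational} are equalities at $z_0$.

Let $\eta$ be smooth with compact support in $(0,1)$. For small
$|\varepsilon|$, the function $z_\varepsilon=z_0+\varepsilon\eta$ has
derivative bounded away from zero and has the same range as $z_0$. Extend
its inverse by $0$ below that range and by $1$ above it. Then
\[
\int_0^1F_+(z_\varepsilon(s))\,ds=\mean[1-z_\varepsilon^{-1}(1-U)].
\]
The quantity inside the expectation has a uniformly bounded derivative in
$\varepsilon$. At $\varepsilon=0$ this derivative is $\eta(T)/z_0'(T)$,
where $T=z_0^{-1}(1-U)$. The two sides of~\eqref{EQN:variational} must have
the same derivative at $\varepsilon=0$, so
\[
\mean\Bigl[\frac{\eta(T)}{z_0'(T)}\Bigr]
=2K\int_0^1(1-s)^2z_0'(s)\eta'(s)\,ds .
\]
The right side does not involve $U$, and $\eta/z_0'$ ranges over all smooth
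functions with compact support in $(0,1)$. So the restriction of the law of
$T$ to $(0,1)$ is the same for every optimal noise. For the optimal noise
$k\Theta$ this restriction has mass one. It therefore has mass one for $U$
too, and it determines the law of $U=1-z_0(T)$.
\end{proof}

A short martingale cannot climb through the range of the threshold without
overshooting. The next lemma measures this loss. Together with
$K_n\ge c_n$, it proves part (d).

\begin{lemma}
\label{LEM:rate}
We have $K_1\le1/2$, $K_2\le5/8$, and $K_n\le K-1/(19n)$.
\end{lemma}

\begin{proof}
As in Lemma~\ref{LEM:upper}, it is enough to find $Y$ symmetric about $1$
such that $\prob(S\ge Y)$ is at most the stated multiple of
$V=\mean[(M_n^+)^2]$.

For $n\le2$, take Huber's choice of $Y$, uniform on $[1/2,3/2]$. Then
$\prob(S\ge Y)\le\mean[(S-1/2)^+]$. The inequality
$(x-1/2)^+\le(x^+)^2/2$ settles $n=1$. For $n=2$, condition on $M_1=x$. If
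$x\le1/2$, then $(S-1/2)^+=(M_2-1/2)^+$ and the same inequality applies. If
$x>1/2$, put $D=M_2^+-x$. Then $S=x+D^+$, and
\[
\tfrac58(M_2^+)^2-\bigl(S-\tfrac12\bigr)
=\tfrac58\bigl(x-\tfrac45\bigr)^2+\tfrac58\bigl(|D|-\tfrac25\bigr)^2
+\bigl(\tfrac54x-\tfrac12\bigr)D .
\]
Since $\mean[D\mid M_1]\ge0$, the right side has nonnegative conditional
mean. Thus $K_2\le5/8$.

For general $n$, take $(B,Y)$ from Lemma~\ref{LEM:upper}, and let $F$ be
the distribution function of $Y$. The density of $Y$ is at most $2$, and
$F$ vanishes up to $1-k\pi/4=k$. Also $Y-B\le k\sqrt2<1$. Let
$S_j=\max_{i\le j}M_i$, with $S_0=-\infty$. For $y\in(S_{j-1},S_j]$ we have
$O(y)=S_j-y\ge(F(S_j)-F(y))/2$. Integrating and using Cauchy--Schwarz,
\[
\int O(y)\,dF(y)\ge\frac14\sum_{j=1}^n\bigl(F(S_j)-F(S_{j-1})\bigr)^2
\ge\frac{F(S)^2}{4n}.
\]
So Lemma~\ref{LEM:mix} gives $\mean[F(S)]+\mean[F(S)^2]/(4n)\le KV$.

Next, $F(S)^2\ge kF(S)-(k^2/4)\ind(S\ge k)$, and Doob's inequality gives
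$\prob(S\ge k)\le V/k^2$. Hence
\[
\Bigl(1+\frac k{4n}\Bigr)\mean[F(S)]\le\Bigl(K+\frac1{16n}\Bigr)V .
\]
Because $Kk=1/2$, this says that
$\prob(S\ge Y)\le\bigl(K-1/(16n+4k)\bigr)V$. Finally, $4k<3$.
\end{proof}

One might try to defeat the ladder by changing the noise as time goes on.
The martingale can answer by waiting at each level.

\begin{lemma}
\label{LEM:moving}
Let $U_1,U_2,\ldots$ have any joint law and be independent of the
martingale. If
\[
\prob\Bigl(\max_{j\le N}|M_j+U_j|\ge1\Bigr)\le C\,\var(M_N)
\]
for all $N$ and all mean zero square integrable martingales, then $C\ge K$.
\end{lemma}

\begin{proof}
The zero martingale shows that $|U_j|<1$ almost surely, so
$W=\limsup_jU_j$ is finite. Fix $n$ and $\varepsilon\in(0,1)$. Almost
surely $|U_j-W|<\varepsilon$ for infinitely many $j$. We can therefore
choose nonrandom times $0=t_0<t_1<\cdots<t_n$ so that, with probability at
least $1-\varepsilon$, every block $(t_{i-1},t_i]$ contains such a $j$.

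Take a martingale from Lemma~\ref{LEM:lower}, multiply it by
$1+\varepsilon$, and hold its $i$th value throughout the $i$th block.
Conditionally on the noise, some value $M_j+W$ has absolute value at least
$1+\varepsilon$ with probability at least $c_n\sigma^2$. It follows that
$(1-\varepsilon)c_n\sigma^2\le C(1+\varepsilon)^2\sigma^2$. Let
$\varepsilon\downarrow0$ and then $n\to\infty$.
\end{proof}

\section{Smoothing the maximal Chernoff inequality}

With only one barrier the noise need not be symmetric, and ladders with
equal gaps become extremal. We keep the notation and hypotheses of
Theorem~\ref{THM:double}, which is proved by the next two lemmas.

The function $\Phi$ tends to $0$ at $-\infty$ and, by convexity, to
$\infty$ at $\infty$. So $(L-a)/\Psi(L)$ vanishes at $L=a$ and tends to $0$
as $L\to\infty$. Fix a maximizer $L>a$. Differentiating there gives
\begin{equation}
\label{EQN:L}
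\gamma\Phi(L)=1,\qquad\gamma\Psi(L)=L-a .
\end{equation}
As before $Y=a-U$, so the condition on the noise is $\mean[Y]=a$.

\begin{lemma}
\label{LEM:single}
For martingales of length one, the least constant in~\eqref{EQN:onesided}
over mean zero noise is $\gamma$.
\end{lemma}

\begin{proof}
Let $Y$ have distribution function $\min(1,\gamma\Phi)$. By~\eqref{EQN:L}
its mean is $L-\gamma\Psi(L)=a$, and
$\prob(M_1\ge Y)\le\gamma\,\mean[\Phi(M_1)]$. Conversely,
applying~\eqref{EQN:onesided} to constants gives
$\prob(Y\le x)\le C\Phi(x)$. Integrating over $x\le L$ yields
$L-a\le\mean[(L-Y)^+]\le C\Psi(L)$, so $C\ge\gamma$.
\end{proof}

\begin{lemma}
\label{LEM:double}
For martingales of all lengths, the least constant in~\eqref{EQN:onesided}
over mean zero noise is $2\gamma$.
\end{lemma}

\begin{proof}
Let the measure $\nu$ be the second derivative of $\Phi$. Both $\Phi$ and
its right derivative tend to zero at $-\infty$, so
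\[
\Phi(x)=\int(x-b)^+\,\nu(db),\qquad
\Psi(x)=\frac12\int\bigl((x-b)^+\bigr)^2\,\nu(db).
\]
By~\eqref{EQN:L}, $\gamma(L-b)^+\nu(db)$ is a probability measure. Let $B$
have this law, and set $Y=(B+L)/2$. Then $B<Y$. Also
$\mean[L-B]=2\gamma\Psi(L)=2(L-a)$, so $\mean[Y]=a$. Since $Y-B=(L-B)/2$,
the bounding function in Lemma~\ref{LEM:mix} is
\[
G(x)=2\gamma\int_{(-\infty,L)}(x-b)^+\,\nu(db)\le2\gamma\Phi(x).
\]
Thus $2\gamma$ is attained.

For the lower bound, fix $h>0$ and take the ladder with levels
$y_j=L-(n-j)h$. Its maximum is $L-Ih$ and its final value is $L-2Ih$, where
$I$ is uniform on $\{0,\ldots,n-1\}$. Counting levels and using the
monotonicity of $\Phi$,
\[
\prob\bigl(\max\nolimits_jZ_j\ge y\bigr)
\ge\min\Bigl\{1,\frac{(L-y)^+}{nh}\Bigr\},\qquad
\mean[\Phi(Z_n)]\le\frac1n\Bigl(\Phi(L)+\frac{\Psi(L)}{2h}\Bigr).
\]
So any noise satisfying~\eqref{EQN:onesided} has
\[
\mean\bigl[\min\{nh,(L-Y)^+\}\bigr]\le C\bigl(h\Phi(L)+\Psi(L)/2\bigr).
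\]
Let $n\to\infty$ and then $h\downarrow0$. Since $\mean[(L-Y)^+]\ge L-a$, we
obtain $C\ge2(L-a)/\Psi(L)=2\gamma$.
\end{proof}

For Chernoff's bound take $\Phi(x)=e^{t(x-a)}$ with $t>0$. Then $L=a+1/t$
and $\gamma=1/e$. In Lemma~\ref{LEM:single} the variable $t(L-Y)$ is
standard exponential. In Lemma~\ref{LEM:double} the variable $t(L-B)$ has
density $xe^{-x}$ on $x>0$. So if $E_1$ and $E_2$ are standard exponentials,
independent of each other and of the martingale, the sharp inequalities are
\begin{align*}
\prob\Bigl(M_1+\frac{E_1-1}{t}\ge a\Bigr)
&\le\frac1e\,\mean[e^{t(M_1-a)}],\\
\prob\Bigl(\max_{j\le n}M_j+\frac{E_1+E_2-2}{2t}\ge a\Bigr)
&\le\frac2e\,\mean[e^{t(M_n-a)}].
\end{align*}
The lower tail follows by changing signs.

For $\Phi(x)=(x^+/a)^p$ with $a>0$ and $p\ge1$, we get $L=a(p+1)/p$ and
$\gamma=(p/(p+1))^p$. The path constant $2\gamma$ equals $1$ at $p=1$ and
decreases to $2/e$. Thus no higher moment restores the halving.

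Huber points out that the noise can be dropped when the variable has a
decreasing density near the threshold. The same idea applies to the
maximum. With $p=2$ it gives a path version of the inequality of
Gauss~\cite{gauss}, in which his constant $4/9$ is doubled.

\begin{lemma}
Let $a>0$. Suppose that a square integrable martingale is such that the
tail functions $\prob(\max_j(M_j-\mu)\ge y)$ and
$\prob(\max_j(\mu-M_j)\ge y)$ are both convex for $y\in[3a/4,3a/2]$. Then
\[
\prob\Bigl(\max_{j\le n}|M_j-\mu|\ge a\Bigr)
\le\frac89\cdot\frac{\var(M_n)}{a^2}.
\]
No smaller constant holds for all such martingales of all lengths.
\end{lemma}

\begin{proof}
Assume $\mu=0$ and $a=1$. For $\Phi(x)=(x^+)^2$, the threshold $Y$ in
Lemma~\ref{LEM:double} has mean $1$ and lies in $[3/4,3/2]$. By Jensen's
inequality,
\[
\prob(S\ge1)\le\prob(S\ge Y)\le\tfrac89\,\mean[(M_n^+)^2].
\]
Add the same bound for $-M$.

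For sharpness let $h=3/(4n)$, and take the ladder with levels
$y_j=3/4+(j-1)h$. It stays positive, and its final value is uniform on
$\{h,3h,\ldots,(2n-1)h\}$. Add one independent variable, uniform on
$[0,h]$, to all of its terms. The maximum is now uniform on $[3/4,3/2]$.
Finally multiply by an independent fair sign. The result is a mean zero
martingale whose two tail functions are linear on $[3/4,3/2]$. It has
$\prob(\max_j|M_j|\ge1)=2/3$, while $\var(M_n)\to3/4$ as $n\to\infty$.
\end{proof}

\end{document}
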